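# A SHORT PROOF OF THE CHI-SQUARE TEST FOR STRUCTURAL DIMENSION BASED ON LINEAR SMOOTHERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bura (2003) tests the structural dimension of a regression with the smallest singular values of a smoothed inverse regression matrix. We derive the chi-square limit of the statistic from the Lindeberg-Feller theorem and one elementary inequality, obtained by comparing two orthogonal projections. No perturbation theorem for singular values or singular vectors is used. The setting is the original one: fixed dimensions, regular smoother weights, independent errors with uniformly integrable squares, and a consistent covariance estimate. The error covariances may vary if they converge. The original proof tacitly uses two more conditions, on the strength of the smoothed signal and on the effect of centering. We state them and show that, apart from the trivial case of full rank, they are necessary as well as sufficient.

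*Key words and phrases:* Chi-square limit, inverse regression, linear smoother, orthogonal projection, test of rank.

## 1. Introduction

A regression of a response $Y$ on a $p$-vector $\mathbf X$ is much easier to display and to model when it depends on only a few linear combinations of the predictors. Inverse regression (Li (1991)) looks for these combinations in the curve $\mathrm E(\mathbf X|Y)$. Under a linearity condition on the predictors, the dimension of the span of the centered curve is a lower bound on the number of combinations required. Inference on dimension thus becomes inference on the rank of a matrix.

Bura (2003) estimates the curve at $q$ points with a linear smoother. The main result of that paper, its Theorem 1, concerns a standardized sum of the squared singular values beyond the $k$th. The sum is asserted to be asymptotically $\chi^2_{(p-k)(q-k)}$ when the smoothed mean has rank $k$.

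This article gives a short, self-contained proof. The statistic is a minimum over orthogonal projections. We compare the minimizing projection with a projection that removes the $k$ directions carrying the signal. The comparison traps the statistic between two projections of pure noise, and both projections are close to the same nonrandom one. The central limit theorem does the rest.

The statement needs some care. The original proof treats the smoothed mean as a fixed matrix and discards the effect of subtracting the sample mean. The printed hypotheses guarantee neither step, and read literally they do not imply the conclusion. We therefore state two conditions, (A) and (B), and prove that under the printed hypotheses they are equivalent to a nontrivial chi-square limit with the stated degrees of freedom. The proof thus covers every case in which the theorem is true. Both conditions hold in the intended situation of a fixed smoothed mean and centered weights from a smoother that reproduces constants.

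Earlier proofs are reviewed in Section 2, and the model is set out in Section 3. Section 4 contains the proof. Section 5 applies the result to particular weights, and Section 6 is a discussion. The appendix states the central limit theorem that we quote and proves the necessity of (A) and (B).

## 2. Background: Tests of Rank and Their Proofs

Li (1991) obtained a chi-square test for sliced inverse regression with normal predictors. For linear smoothers, Bura (2003) combines a central limit theorem from Bunke and Bunke (1986) with the theorem of Eaton and Tyler (1994) on the joint limit law of singular values. The latter contains the main difficulty. Robin and Smith (2000) and Bura and Yang (2011) give weighted chi-square limits for general asymptotically normal matrix estimates.

Several later treatments take other routes. The shortest known to us is that of Portier and Delyon (2014, Proposition 6 of the arXiv version). It dispenses with the Eaton-Tyler theorem and relies instead on the root-$n$ convergence of the estimated left and right singular projections. Al-Sadoon (2017) develops a theory of null space estimators and a plug-in principle. Chen and Fang (2019) establish second order directional differentiability of the statistic and apply a generalized delta method. The limit theorems of Portier and Delyon and of Chen and Fang are stated for a fixed target matrix, whereas the target of a smoother changes with $n$.

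The ingredients of our argument have precedents. That small singular values are governed by the noise on the two null spaces is classical (Stewart (1984), Eaton and Tyler (1994)). The minimum formula (3) below is due to Fan (1949), and it is also the starting point of Chen and Fang (2019, Lemma 3.1). Bounding such a minimum by a choice that cancels the signal is a device used for instrumental variables by Guggenberger, Kleibergen, Mavroeidis and Chen (2012). The first inequality in (6) is a special case of the curvature lemma of Vu and Lei (2013, Lemma 4.2). The contribution here is to join these through the chain (5), which makes an analysis of the estimated singular vectors unnecessary. The linear algebra that is needed is proved in full.

## 3. Inverse Regression with Linear Smoothers

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{\max}$ is the largest absolute entry. The singular values of a matrix $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, and its column space is $S(B)$. The integers $p$ and $q$ are fixed. As in Bura (2003), all statements are conditional on the responses.

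Write $\mathbf X_i=\mathrm E(\mathbf X|Y_i)+\epsilon_i$ for $i=1,\dots,n$. Let $E_n$ be the $n\times p$ matrix with rows $\epsilon_i^T$, and let $C_n=I_n-\mathbf 1\mathbf 1^T/n$. The centered data matrix is

$$\hat X_n=M_n+C_nE_n, \tag{1}$$

where $M_n$ is the column-centered matrix of conditional means. The smoother is a nonrandom $q\times n$ matrix $W_n$. We assume the following.

**(C1)** For some $\lambda>0$, $G_n=n^{2\lambda}W_nW_n^T$ has a positive definite limit, and $n^\lambda\|W_n\|_{\max}\to0$.

**(C2)** For each $n$ the errors are independent with mean zero. Their covariance matrices $\Sigma_i$ converge to a positive definite $\Sigma$ as $i\to\infty$. Also, $\sup_{n,i}\mathrm E[\|\epsilon_i\|^2 1\{\|\epsilon_i\|>t\}]\to0$ as $t\to\infty$.

**(C3)** $\hat\Sigma$ is a symmetric estimate that converges to $\Sigma$ in probability.

**(C4)** $\operatorname{rank}(W_nM_n)=k$ for all large $n$.

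With $\Sigma_i=\Sigma$, these are the hypotheses of Theorem 1 of Bura (2003). The restriction $q\ge p$ made there is not needed. Convergent $\Sigma_i$ is the heteroscedastic setting of Lemma 2 of that paper. The test statistic is

$$\Lambda_k=n^{2\lambda}\sum_{i>k}\sigma_i^2\big(G_n^{-1/2}W_n\hat X_n\hat\Sigma^{-1/2}\big), \tag{2}$$

which is defined with probability tending to one. If $k=\min(p,q)$, then $\Lambda_k=0$ and there is nothing to prove. From now on $k<\min(p,q)$ and $\nu=(p-k)(q-k)$.

The two tacit conditions are as follows.

**(A)** $n^\lambda\sigma_k(W_nM_n)\to\infty$. This is void when $k=0$.

**(B)** $n^{\lambda-1/2}\operatorname{dist}\big(W_n\mathbf 1,\,S(W_nM_n)\big)\to0$.

The original proof uses one singular value decomposition of the standardized $W_nM_n$ for all $n$, which implies (A). It also drops the sample mean term in its equation (21), and this step requires (B).

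## 4. The Asymptotic Distribution of the Test Statistic

### 4.1. An inequality for the smallest singular values

Let $\mathcal P$ be the set of orthogonal projections of rank $q-k$ on $\mathbb R^q$. For a $q\times p$ matrix $B$,

$$\delta(B):=\Big(\sum_{i>k}\sigma_i^2(B)\Big)^{1/2}=\min_{\Pi\in\mathcal P}\|\Pi B\|. \tag{3}$$

Indeed, in an eigenbasis of $BB^T$, the number $\|\Pi B\|^2=\operatorname{tr}(\Pi BB^T)$ is a combination of the eigenvalues. The weights $\Pi_{ii}$ lie in $[0,1]$ and add up to $q-k$. The combination is least when the $q-k$ smallest eigenvalues receive weight one.

**Lemma 1.** *Let $A$ and $Z$ be $q\times p$ matrices, where $A$ has rank $k$. Put $s=\sigma_k(A)$, with $s=\infty$ if $k=0$. Let the columns of $U$ and $V$ be orthonormal bases of the null spaces of $A^T$ and $A$. Then $\delta(A+Z)\le\|Z\|$ and*

$$\big|\,\delta(A+Z)-\|U^TZV\|\,\big|\le 3\|Z\|^2/s. \tag{4}$$

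**Proof.** The case $k=0$ is immediate. Otherwise put $B=A+Z$ and $P=UU^T$. Let $\Pi_1$ attain the minimum in (3). Let $\Pi_2\in\mathcal P$ annihilate $B(I-VV^T)$, which has rank at most $k$. Since $BV=ZV$,

$$\|\Pi_1ZV\|\le\|\Pi_1B\|=\delta(B)\le\|\Pi_2B\|=\|\Pi_2ZV\|\le\|Z\|. \tag{5}$$

For $j=1,2$ this gives $\|\Pi_jA\|\le\|\Pi_jB\|+\|Z\|\le2\|Z\|$. Because $\operatorname{tr}\Pi_j=\operatorname{tr}P$ and $AA^T\ge s^2(I-P)$,

$$\|\Pi_j-P\|^2=2\operatorname{tr}\{\Pi_j(I-P)\}\le 2\|\Pi_jA\|^2/s^2\le 8\|Z\|^2/s^2. \tag{6}$$

Hence both $\|\Pi_jZV\|$ lie within $3\|Z\|^2/s$ of $\|PZV\|=\|U^TZV\|$. By (5), $\delta(B)$ lies between them. $\square$

### 4.2. The chi-square limit

The only probabilistic input is the usual central limit theorem for weighted sums.

**Lemma 2.** *Assume* (C2). *Let $T_n$ and $V_n$ be nonrandom matrices such that $T_nE_n\Sigma^{-1/2}V_n$ has a fixed size. Suppose that $V_n$ has orthonormal columns, that $T_nT_n^T\to\Gamma$, and that $\|T_n\|_{\max}\to0$. Then $T_nE_n\Sigma^{-1/2}V_n$ converges in distribution to a matrix with independent $N(0,\Gamma)$ columns.*

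**Proof.** Let $t_i$ be the columns of $T_n$. Put $K=V_n^T\Sigma^{-1/2}$ and $\kappa=\|\Sigma^{-1/2}\|$. The vectorized matrix is the sum of the independent centered vectors $\xi_i=K\epsilon_i\otimes t_i$. Note that $\sum_i\|t_i\|^2$ is bounded and that $\omega_n=\max_i\|t_i\|\to0$.

The covariance of the sum differs from $I\otimes T_nT_n^T$ by at most $\kappa^2\sum_i\|t_i\|^2\|\Sigma_i-\Sigma\|$ in norm. This tends to zero, since $\omega_n\to0$ controls any fixed number of initial terms and $\Sigma_i\to\Sigma$ controls the others. For $\eta>0$,

$$\sum_i\mathrm E\big[\|\xi_i\|^21\{\|\xi_i\|>\eta\}\big]\le\kappa^2\Big(\sum_i\|t_i\|^2\Big)\sup_i\mathrm E\big[\|\epsilon_i\|^21\{\kappa\omega_n\|\epsilon_i\|>\eta\}\big]\to0 .$$

The Lindeberg-Feller theorem (Theorem 3 in the Appendix) applies. $\square$

**Theorem 1.** *Under* (C1)-(C4), (A) *and* (B), *$\Lambda_k$ converges in distribution to $\chi^2_{(p-k)(q-k)}$.*

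**Proof.** The matrix $Q_n=n^\lambda G_n^{-1/2}W_n$ has orthonormal rows, and $\|Q_n\|_{\max}\to0$ by (C1). Put

$$A_n=Q_nM_n\Sigma^{-1/2},\qquad Z_n=Q_nC_nE_n\Sigma^{-1/2},\qquad H_n=\Sigma^{1/2}\hat\Sigma^{-1/2}.$$

By (1) and (2), $\Lambda_k^{1/2}=\delta\big((A_n+Z_n)H_n\big)$. The matrix $A_n$ has rank $k$. Let $s_n,U_n,V_n$ be associated with it as in Lemma 1. Since $G_n$ has a positive definite limit, (A) is equivalent to $s_n\to\infty$. Also $H_n\to I$ in probability, and $\|Z_n\|=O_p(1)$ because $\mathrm E\|Z_n\|^2\le q\sup_i\operatorname{tr}(\Sigma^{-1}\Sigma_i)$.

For every $\Pi$, $B$ and $H$, the norm $\|\Pi BH\|$ lies between $(1\pm\|H-I\|)\|\Pi B\|$. Minimizing over $\Pi$ and using Lemma 1 gives

$$\big|\Lambda_k^{1/2}-\delta(A_n+Z_n)\big|\le\|Z_n\|\,\|H_n-I\|=o_p(1). \tag{7}$$

By (4) and (A), therefore,

$$\Lambda_k^{1/2}=\|U_n^TZ_nV_n\|+o_p(1). \tag{8}$$

Now $U_n^TZ_nV_n=T_nE_n\Sigma^{-1/2}V_n$ with $T_n=U_n^TQ_nC_n$, and $\|T_n\|_{\max}\to0$. With $c_n=Q_n\mathbf 1/\sqrt n$,

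$$T_nT_n^T=I_{q-k}-(U_n^Tc_n)(U_n^Tc_n)^T. \tag{9}$$

Here $c_n=n^{\lambda-1/2}G_n^{-1/2}W_n\mathbf 1$, and $\|U_n^Tc_n\|$ is its distance from $S(A_n)=G_n^{-1/2}S(W_nM_n)$. So (B) is equivalent to $U_n^Tc_n\to0$. By Lemma 2, $U_n^TZ_nV_n$ converges to a $(q-k)\times(p-k)$ matrix of independent standard normal variables. The result follows from (8). $\square$

### 4.3. Conditions (A) and (B) are necessary

The next theorem shows that no generality has been lost. It plays no part in the proof of Theorem 1, and it is proved in the Appendix.

**Theorem 2.** *Assume* (C1)-(C4) *with $k<\min(p,q)$. If $\Lambda_k$ converges in distribution to $\chi^2_{(p-k)(q-k)}$, then* (A) *and* (B) *hold.*

## 5. Application: Particular Weight Matrices

### 5.1. Centered smoothers

Suppose that the raw weights at each point add up to one, as they do for Nadaraya-Watson and local polynomial smoothers. The centering in equation (4) of Bura (2003) then gives $W_n\mathbf 1=0$, so (B) holds. If $W_nM_n$ is fixed, or converges to a matrix of the same rank $k$, then (A) holds as well. In this case (C1)-(C4) yield the chi-square limit with nothing further to check.

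### 5.2. Three examples

The first two examples show that (A) and (B) do not follow from (C1)-(C4). In all three, $\lambda=1/2$ and the errors are normal. In the first two they are standard normal.

**Example 1.** Let $W_n$ compute the means of $q$ slices of equal size, and suppose that (A) and (C4) hold. Then $G_n=qI$, and $c_n=\mathbf 1/\sqrt q$ is a unit vector orthogonal to $S(A_n)$. Thus (B) fails. Take $c_n$ as the first column of $U_n$. Then (8), (9) and Lemma 2 give the limit $\chi^2_{(p-k)(q-k-1)}$, with the degrees of freedom of Li (1991).

**Example 2.** Let $p=q=2$ and let $n$ run through the multiples of four. Let $a_i$ and $b_i$ repeat the patterns $(1,-1,1,-1)$ and $(1,1,-1,-1)$, and give $W_n$ the columns $(a_i,b_i)^T/n$. Then $G_n=I$ and $W_n\mathbf 1=0$. If the conditional means are $(a_i/i,0)^T$, then $W_nM_n$ has rank one and norm $O(n^{-1}\log n)$. Thus (A) fails, and by Theorem 2 the limit is not $\chi^2_1$.

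**Example 3.** For heteroscedastic errors, Section 4.2 of Bura (2003) replaces the standardization in (2). It multiplies $\operatorname{vec}(W_n\hat X_n)$ by the inverse square root of its full estimated covariance, scaled by $n$. Theorem 1 does not cover that variant, and the variant can fail even when the covariances are known.

Keep the weights of Example 2 and take the means $(a_i,0)^T$, so that $W_nM_n=\operatorname{diag}(1,0)$. Let

$$\Sigma_i=I+\theta_ia_ib_iJ,\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \theta_i=\tfrac12\lceil i/4\rceil^{-1/4}.$$

The covariance of $\sqrt n\operatorname{vec}(W_n\hat X_n)$ is $I+\tau_nJ\otimes J$, where $\tau_n=n^{-1}\sum_{i\le n}\theta_i$ is of exact order $n^{-1/4}$. Its inverse square root is $\alpha_nI-\beta_nJ\otimes J$, with $\alpha_n\to1$ and $\beta_n\sim\tau_n/2$. The standardized matrix is therefore $\operatorname{diag}(\alpha_n,-\beta_n)+O_p(n^{-1/2})$, and $n$ times its smaller squared singular value diverges. In the same model, with a consistent $\hat\Sigma$, the statistic (2) is asymptotically $\chi^2_1$ by Theorem 1.

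## 6. Discussion

The matrix part of the proof consists of the minimum formula (3) and the two displays (5) and (6). These replace the Eaton-Tyler theorem in the original proof, the limit theory for two estimated singular projections in Portier and Delyon (2014), and the second order differentiability in Chen and Fang (2019).

Inequality (4) holds for noise of any size, and its bound involves the signal only through $s$. For this reason the smoothed mean and its null spaces may move with $n$ without an extra argument. Since (3) projects on one side only, the estimate $\hat\Sigma$ is removed in the single step (7), and no rate of convergence is required of it.

The results concern fixed $p$ and $q$. They do not cover error covariances that fail to converge.

## Appendix

We quote the Lindeberg-Feller theorem in the form given by van der Vaart (1998, Proposition 2.27).

**Theorem 3.** *For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be independent centered random vectors of fixed dimension with finite second moments. Suppose that $\sum_i\operatorname{Cov}(\xi_{ni})\to\Delta$, and that $\sum_i\mathrm E[\|\xi_{ni}\|^21\{\|\xi_{ni}\|>\eta\}]\to0$ for every $\eta>0$. Then $\sum_i\xi_{ni}$ converges in distribution to $N(0,\Delta)$.*

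**Proof of Theorem 2.** We keep the notation of the proof of Theorem 1. The bound (7) uses neither (A) nor (B), so $\delta(A_n+Z_n)^2$ converges in distribution to $\chi^2_\nu$.

Suppose that (A) fails. Then $k\ge1$ and, along a subsequence, $s_n\le L<\infty$ and $c_n\to c$ with $\|c\|\le1$. Let $O_n$ be an orthogonal matrix of right singular vectors of $A_n$, ordered by decreasing singular value. The $k$th column of $A_nO_n$ has norm at most $L$, and the later columns vanish. By Lemma 2 with $T_n=Q_nC_n$, the matrix $Z_nO_n$ converges in distribution to a matrix $N$ with independent $N(0,I-cc^T)$ columns.

By the almost sure representation theorem (van der Vaart (1998, Theorem 2.19)), we may take this convergence to hold almost surely. By (3), $\delta$ is 1-Lipschitz and is unchanged by orthogonal right multiplication. Hence $\delta(A_nO_n+N)^2$ also converges in distribution to $\chi^2_\nu$, and Fatou's lemma gives

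$$\liminf\,\mathrm E\,\delta(A_nO_n+N)^2\ge\nu. \tag{10}$$

Put $r=q-k+1\ge2$ and $l=p-k+1\ge2$, so that $\nu=(r-1)(l-1)$. Let $F$ be a $q\times r$ matrix with orthonormal columns, orthogonal to the first $k-1$ columns of $A_nO_n+N$ and chosen as a measurable function of them. Let $D$ be $F^T$ times the last $l$ columns of $A_nO_n+N$. For each unit vector $u$, the matrix $F(I-uu^T)F^T$ belongs to $\mathcal P$. Therefore

$$\delta(A_nO_n+N)^2\le g(D):=\min_{\|u\|=1}\|(I-uu^T)D\|^2 .$$

Given the first $k-1$ columns, the columns of $D$ are independent and normal with a common covariance $\Omega$, where $0\le\Omega\le I$. The first has a mean $\mu$ with $\|\mu\|\le L$, and the others have mean zero. The expectation $h(\mu,\Omega)$ of $g(D)$ under this law is continuous, by dominated convergence, and the parameters range over a compact set. To contradict (10), it is enough to show that $h(\mu,\Omega)<\nu$ at every point.

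Choose a unit vector $u$, as a function of the first column $d_1$ of $D$, whose span contains $d_1$. Put $\rho=\|(I-uu^T)D\|^2\ge g(D)$. Since $u$ is independent of the other columns,

$$\mathrm E\rho=\nu-(l-1)\,\mathrm E\operatorname{tr}\{(I-uu^T)(I-\Omega)\}\le\nu .$$

There are two cases.

(i) If $\Omega=I$, then $D$ has a positive density. At the matrix with first two diagonal entries $1,2$ and zeros elsewhere, $g=1$ and $\rho=4$, and both functions are continuous there. Hence $h<\mathrm E\rho=\nu$.

(ii) If $\Omega\ne I$, then $\mathrm E\rho=\nu$ would force $S(I-\Omega)$ to equal the span of $u$ almost surely. In that event $d_1$ lies almost surely on the fixed line $S(I-\Omega)$. This is impossible, because $\Omega$ is the identity on the nonzero orthogonal complement of that line. Hence $h\le\mathrm E\rho<\nu$.

This proves (A), and so (8) holds. If (B) fails, then $U_n^Tc_n\to w\ne0$ along a subsequence. By (8), (9) and Lemma 2, $\Lambda_k$ converges along this subsequence to a law with mean $(p-k)(q-k-\|w\|^2)<\nu$. This contradiction proves (B). $\square$
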